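# On Recovering the Objective of GP-UCB from Its Actions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the inverse bandit problem, an observer sees the actions of a learning algorithm, but none of its rewards, and must estimate the reward function. Guarantees are known for finitely many arms and for an elimination algorithm with linear rewards. Whether an optimistic algorithm on a continuous domain reveals a nonparametric objective has remained open. We show that GP-UCB with a Matérn kernel does, for every smoothness and dimension. From one sequence of actions, the observer recovers the objective uniformly over the domain, up to an additive constant. When the algorithm's confidence bounds are valid, no estimator has a better rate, even if it also sees every reward. The bounds match up to constants under a Gaussian process prior, and up to the square root of a logarithm for a fixed periodic objective. The proof rests on a deterministic rigidity property: two smooth functions that explain the same optimistic actions differ by nearly a constant.

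## 1. Introduction

It is often possible to see which experiments a decision maker runs without seeing their outcomes. A firm's trial prices are public while its sales are not. A computing provider sees the configurations a client tests, but not the client's scores. Inferring the objective from such records is a form of inverse reinforcement learning. An expert who always acts optimally reveals little more than a maximizer (Ng and Russell 2000). An agent who is still learning may reveal much more, because the effort it spends on a poor action depends on how poor that action is.

Guo et al. (2022) made this precise for finitely many arms, and Guha et al. (2024) treated phased elimination with linear rewards. These results leave open the case of Bayesian optimization, where the domain is a continuum, the objective is nonparametric, and a standard learner is the Gaussian process upper confidence bound algorithm (GP-UCB) of Srinivas et al. (2010). To our knowledge, no estimator was known to be consistent in this case.

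This paper determines how much the actions of GP-UCB reveal. For a Matérn kernel of smoothness $\nu$ in dimension $d$, the answer depends on the horizon $T$ and the final exploration coefficient $\beta_T$ through

$$
r:=\max\{\beta_T^{-1/2},\;T^{-\nu/(2\nu+d)}\}.\tag{1}
$$

Our main result is that the actions determine all suboptimality gaps with uniform error $O(r\sqrt{\log(1/r)})$. Under the Gaussian process prior, we prove a lower bound of the same order for estimators that also see the rewards. Withholding the measured values from a query log therefore changes this error only by a constant factor.

Section 2 describes the problem and earlier work, and Section 3 states the results. Section 4 proves the rigidity property. Section 5 derives the error bounds, and Section 6 concludes.

## 2. Problem Formulation

The domain $D$ is either the cube $[0,1]^d$ or the torus $\mathbb R^d/\mathbb Z^d$. In round $t=0,\dots,T-1$, a *demonstrator* selects $x_{t+1}\in D$ and receives $y_{t+1}=f(x_{t+1})+\xi_{t+1}$.

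### 2.1. GP-UCB

Fix $\nu,\kappa>0$ and put $s=\nu+d/2$. The Matérn kernel is

$$
k(x,x')=\int e^{i\omega\cdot(x-x')}\,q(d\omega),
$$

where the probability measure $q$ has density proportional to $(\kappa^2+|\omega|^2)^{-s}$. The density is taken with respect to Lebesgue measure for the cube, and counting measure on $2\pi\mathbb Z^d$ for the torus. Let $\mathcal H$ be the reproducing kernel Hilbert space of $k$, on $\mathbb R^d$ or on the torus respectively. Its norm $\|\cdot\|$ is equivalent to the Sobolev norm of order $s$.

Fix a regularization parameter $\rho>0$. With $\mathbf k_t(x)=(k(x,x_i))_{i\le t}$ and $\mathbf K_t=(k(x_i,x_j))_{i,j\le t}$, define

$$
\mu_t(x)=\mathbf k_t(x)^\top(\mathbf K_t+\rho I)^{-1}\mathbf y_t,\qquad
k_t(x,x')=k(x,x')-\mathbf k_t(x)^\top(\mathbf K_t+\rho I)^{-1}\mathbf k_t(x').
$$

Write $\sigma_t^2(x)=k_t(x,x)$ and $M_t=\max_D\sigma_t$. Both are nonincreasing in $t$ and at most one. Given nondecreasing coefficients $\beta_t$, GP-UCB selects

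$$
x_{t+1}\in\arg\max_D U_t,\qquad U_t:=\mu_t+a_t\sigma_t,\qquad a_t:=\beta_t^{1/2}.\tag{2}
$$

Ties may be broken by any measurable function of the history.

### 2.2. The Inverse Problem

The *observer* knows the demonstrator's algorithm and sees $x_1,\dots,x_T$. It can therefore compute $\sigma_t$, but not $\mu_t$. Its goal is to estimate the gap function

$$
\Delta(x):=\max_D f-f(x).
$$

Inverse bandits were considered by Chan et al. (2019). The closest result to ours is that of Guo et al. (2022), who study UCB and successive elimination with finitely many arms and an exploration coefficient tuned to the horizon. They estimate the gap of an arm pulled $n$ times at rate $n^{-1/2}$, up to logarithms, and prove a corresponding lower bound. Their idea, which we also use, is that the gap of a selected arm is balanced by its exploration bonus. The estimator of Guha et al. (2024) uses the phase structure of elimination and finite-dimensional features. Hüyük et al. (2022) and Petriconi et al. (2026) address the different goal of inferring the learner's own beliefs.

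The finite-armed argument compares an arm with the optimal arm at a time when the demonstrator switches between them. GP-UCB need never select the maximizer, or select any point twice. Each observation also changes the bonus at other points. An action tells the observer only that

$$
f(x_{t+1})\approx\max_DU_t-a_t\sigma_t(x_{t+1}),
$$

and the *level* $\max_DU_t$ is a new unknown in every round. The main difficulty is to separate the variation of $f$ in space from the variation of this level in time.

## 3. Main Results

We consider two alternative models.

**Assumption 1 (Bayesian model).** $D$ is the cube, $f$ is a centered Gaussian process with covariance $k$ and continuous paths, and the $\xi_t$ are i.i.d. $N(0,\rho)$ and independent of $f$.

**Assumption 2 (Frequentist model).** $D$ is the torus, $f$ is fixed with $\|f\|\le B$ for a known $B$, and each $\xi_t$ is conditionally $1$-sub-Gaussian given the past.

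Fix $\delta\in(0,1)$. Constants may depend on the kernel, $\rho$, $B$ and $\delta$, and in Theorem 2 on $\alpha$ and $c_\beta$. They never depend on $T$. We begin with a coefficient tuned to the horizon.

**Theorem 1.** *Suppose Assumption 1 or 2 holds and $\beta_t=\beta$ for all $t$. There are constants $\beta_*$ and $C$ such that, whenever $\beta_*\le\beta\le T^{4\nu/(2\nu+d)}$, an estimator $\widehat\Delta$ based only on the actions satisfies*

$$
\|\widehat\Delta-\Delta\|_\infty\le C\,r\sqrt{\log(1/r)}\quad\text{with probability at least }1-\delta.\tag{3}
$$

The upper limit on $\beta$ is generous. The usual regret bound $\widetilde O(\beta^{1/2}T^{(\nu+d)/(2\nu+d)})$ (Srinivas et al. 2010, Vakili et al. 2021) is already linear at $\beta=T^{2\nu/(2\nu+d)}$.

The next result covers demonstrators that do not know the horizon.

**Theorem 2.** *Suppose Assumption 1 holds and $\beta_t=c_\beta(t+2)^\alpha\log(t+2)$, where $0\le\alpha<\nu/(2\nu+d)$ and $c_\beta$ is sufficiently large. For all sufficiently large $T$, an estimator based only on the actions satisfies (3).*

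For the lower bounds, let $\mathcal E_T$ be the event that the demonstrator's confidence bounds are valid:

$$
\mathcal E_T:=\{|\mu_t(x)-f(x)|\le a_t\sigma_t(x)/2\ \text{ for all }x\in D,\ t<T\}.
$$

**Theorem 3.** *Let $r$ be sufficiently small, and let $\widehat\Delta$ be any estimator based on both the actions and the rewards.*

*(a) Suppose Assumption 1 holds and $\beta_t\ge c_0\log(t+2)$ for $t<T$, with $c_0$ sufficiently large. Then $\|\widehat\Delta-\Delta\|_\infty\ge c\,r\sqrt{\log(1/r)}$ with probability at least $1-\delta$.*

*(b) Suppose Assumption 2 holds with i.i.d. standard normal noise. Let $f_0$ be nonconstant, with $\|f_0\|<B$ and $\mathbb P_{f_0}(\mathcal E_T)\ge3/4$. There is $f_1$ with $\|f_1\|\le B$ such that $\|\widehat\Delta-\Delta\|_\infty\ge c\,r$ with probability at least $1/4$ under $f_0$ or under $f_1$. Here $c$ and the threshold on $r$ depend on $f_0$.*

The confidence condition in (b) holds under the usual frequentist tuning, in which $\beta_t$ is a large multiple of one plus the maximum information gain (Abbasi-Yadkori 2012, Chowdhury and Gopalan 2017).

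*Proof Sketch.* For Theorem 1, the observer chooses any smooth function $g$ under which the actions are nearly optimistic. We split time into short windows in which the levels for $f$ and for $g$ barely move. Then $g-f$ is nearly constant over the actions of each window. A bump function shows that every small cube must receive many samples overall. However, a cube can receive only a few samples in one window, since more would push its index below the level. Every cube is therefore visited in a constant fraction of the windows. This leaves room for only a bounded number of well-separated values of $g-f$, and continuity forces its range to be short. For Theorem 2, the level is nearly known, and the growing bonus forces new visits wherever the gap is appreciable. Theorem 3 follows from an upper bound on the number of suboptimal samples. ∎

**Example 1.** Take $\beta=T^\alpha$ with $0<\alpha\le2\nu/(2\nu+d)$. The error is $O(T^{-\alpha/2}\sqrt{\log T})$, as for finitely many arms. The dimension enters the exponent only through the number of actions the observer reads, which is $O(\beta^{1+d/(2\nu)})$.

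**Example 2.** Under Assumption 1, take $\beta_t=c_\beta\log(t+2)$, a schedule of the order used by Srinivas et al. (2010). The optimal error has order $\sqrt{\log\log T/\log T}$, with or without the rewards.

## 4. Rigidity of Optimistic Actions

This section is deterministic, and its constants depend only on the kernel and $\rho$ unless indicated. A *cube* is a closed axis-parallel cube in $D$ of side at most one. We write $N_Q(t)=\#\{i\le t:x_i\in Q\}$ and $\operatorname{osc}_Qg=\max_Qg-\min_Qg$.

### 4.1. Bumps and Local Polynomials

The posterior covariance $k_t$ is the reproducing kernel of $\mathcal H$ under the inner product

$$
\langle u,v\rangle_t=\langle u,v\rangle+\rho^{-1}\sum_{i\le t}u(x_i)v(x_i).
$$

Consider an auxiliary Gaussian model with prior covariance $k$, noise variance $\rho$, and the points $x_i$ held fixed. In that model, the posterior standard deviation of $\sum_jc_jf(z_j)$ is

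$$
\sup_{u\ne0}\ \Big|\sum_jc_ju(z_j)\Big|\Big/\|u\|_t.\tag{4}
$$

Let $p=\lfloor\nu\rfloor$, and let $\mathcal P$ be the space of polynomials of degree at most $p$ in each variable. For a cube $Q$, let $I_Qu=\sum_ju(z_j)L_j\in\mathcal P$ be the Lagrange interpolant at a fixed tensor grid, rescaled to $Q$.

The bump bound in part (a) of the next lemma, and the determinant argument behind (c) and (d), follow Wang and Zhang (2023), who use them to prove regret lower bounds.

**Lemma 1.** *Let $Q$ be a cube with side $\ell$ and center $z$.*

*(a) There is $\psi_Q\in\mathcal H$ vanishing outside $Q$, with $0\le\psi_Q\le1$, $\psi_Q(z)=1$ and $\|\psi_Q\|^2\le C_1\ell^{-2\nu}$. Hence*

$$
\sigma_t(z)^{-2}\le\|\psi_Q\|_t^2\le C_1\ell^{-2\nu}+N_Q(t)/\rho.
$$

*(b) Every $u\in\mathcal H$ satisfies $|u-I_Qu|\le C\ell^\nu\|u\|$ on $Q$.*

*(c) The kernel matrix $G$ of any $n$ points of $Q$ satisfies $\log\det(I+G/\rho)\le C\log(2+n)+Cn\ell^{2\nu}$.*

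*(d) For $v\in(0,1]$, at most $n(v):=Cv^{-2-d/\nu}\log(e/v)$ rounds have $\sigma_t(x_{t+1})>v$.*

*Proof.* (a) Rescale a fixed smooth bump. Its Sobolev norm is $O(\ell^{d/2-s})=O(\ell^{-\nu})$. Now apply (4).

(b) For $x\in Q$, the functional $u\mapsto u(x)-I_Qu(x)$ is a measure on $Q$ of bounded total variation that annihilates $\mathcal P$. By Taylor's theorem, its Fourier transform is bounded by $C\min\{1,(\ell|\omega|)^{p+1}\}$. Since $q(|\omega|>b)\le Cb^{-2\nu}$ and $p+1>\nu$, its squared dual norm is at most

$$
C\int_0^1q\big((\ell|\omega|)^{2p+2}>y\big)\,dy\le C\ell^{2\nu}\int_0^1y^{-\nu/(p+1)}dy\le C\ell^{2\nu}.
$$

(c) By (b), each $k(x,\cdot)$ with $x\in Q$ is within $C\ell^\nu$ of the span of the $k(z_j,\cdot)$. Projecting onto this span gives $G=G_1+G_2$ with both terms positive semidefinite. Here $G_1$ has rank at most $(p+1)^d$ and trace at most $n$, and $\operatorname{tr}G_2\le Cn\ell^{2\nu}$. By concavity, $\log\det(I+G/\rho)\le\log\det(I+G_1/\rho)+\operatorname{tr}G_2/\rho$.

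(d) Cover $D$ by $O(v^{-d/\nu})$ cubes of side $cv^{1/\nu}$. Suppose $n$ of the rounds in question sample one of them. Deleting all other observations increases the variances. The chain rule for determinants and (c) then give

$$
n\log(1+v^2/\rho)\le C\log(2+n)+Cc^{2\nu}nv^2.
$$

For small $c$, this yields $n\le Cv^{-2}\log(e/v)$. ∎

Call a continuous function *$(\ell,\varepsilon)$-regular* if, on every cube of side $\ell$, it is uniformly within $\varepsilon$ of an element of $\mathcal P$.

Let $Q\subset Q'$ be cubes whose sides have ratio $1/R$. Since $\mathcal P$ is finite-dimensional, there is $C_{\mathcal P}\ge1$ with $\operatorname{osc}_QP\le(C_{\mathcal P}/R)\operatorname{osc}_{Q'}P$ for all $P\in\mathcal P$. Thus any $w$ within $\varepsilon$ of $\mathcal P$ on $Q'$ satisfies

$$
\operatorname{osc}_Qw\le2\varepsilon+\frac{C_{\mathcal P}}R\big(\operatorname{osc}_{Q'}w+2\varepsilon\big).\tag{5}
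$$

### 4.2. Counting Samples in a Small Cube

The next bound is proportional to the permitted fall in standard deviation. This makes it useful over very short windows.

**Lemma 2.** *Let $m>0$ and $\theta,\eta\in(0,1]$. Let $Q$ have side at most $m^{1/\nu}$, and suppose $\sigma_\tau\le m$ on $Q$. Then at most $C_\theta(1+\eta/m^2)$ rounds $t\ge\tau$ satisfy*

$$
x_{t+1}\in Q,\qquad\sigma_t(x_{t+1})\ge\theta m,\qquad\sigma_\tau(x_{t+1})-\sigma_t(x_{t+1})\le\eta m.
$$

*Proof.* Divide $Q$ into $b^d$ equal cubes, and each of these into $b^d$ equal cells. Let $x,x'$ lie in one cell, and apply Lemma 1(b) on the intermediate cube containing it. Since $|u(z_j)|\le m\|u\|_\tau$,

$$
|u(x)-u(x')|\le Cb^{-\nu}m\|u\|+\sum_j|L_j(x)-L_j(x')|\,|u(z_j)|\le C(b^{-\nu}+b^{-1})m\|u\|_\tau.
$$

Choose $b$, depending on $\theta$, so that the right side is at most $\theta m\|u\|_\tau/2$.

Consider a qualifying round $t$ with $x=x_{t+1}$. Suppose $n\ge1$ earlier qualifying rounds sampled the same cell. Comparing $u(x)$ with the average of $u$ over those samples gives

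$$
|u(x)|\le\big(\theta m/2+\sqrt{\rho/n}\big)\|u\|_t.
$$

Since $\sigma_t(x)\ge\theta m$, we get $n\le4\rho/(\theta m)^2$. This proves the lemma when $\eta>\theta^4/16$.

Now let $\eta\le\theta^4/16$. For each of the earlier samples $x'$, the variance of $f(x)-f(x')$ at time $\tau$ is at most $\theta^2m^2/4$ by (4). Both individual variances are at least $\theta^2m^2$, so $k_\tau(x,x')\ge\theta^2m^2/2$. The average of the $n$ noisy observations has variance at most $m^2+\rho/n$ at time $\tau$. Conditioning on this average alone shows that

$$
\frac{\theta^4m^4}{4(m^2+\rho/n)}\le\sigma_\tau^2(x)-\sigma_t^2(x)\le2\eta m^2.
$$

Hence $n\le16\rho\eta/(\theta^4m^2)$. Summing over the $b^{2d}$ cells completes the proof. ∎

Define the excess level $\Lambda_t=\max_DU_t-\max_Df$. On $\mathcal E_T$, we have $f+a_t\sigma_t/2\le U_t\le f+3a_t\sigma_t/2$. For $t<T$, this gives $\Lambda_t\ge0$ and

$$
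a_t\sigma_t(x)\le2(\Delta(x)+\Lambda_t)\ \text{ for all }x,\qquad a_t\sigma_t(x_{t+1})\ge\tfrac23(\Delta(x_{t+1})+\Lambda_t).\tag{6}
$$

**Lemma 3.** *Let $Q$ have side at most $m^{1/\nu}$. Then $N_Q(t')\le C_2/m^2$ under either of the following conditions.*

*(a) Every round $t<t'$ that samples $Q$ has $\sigma_t(x_{t+1})\ge\frac16\max\{m,\max_Q\sigma_t\}$.*

*(b) $\mathcal E_T$ holds, $t'\le T$, $\gamma\le\Delta\le2\gamma$ on $Q$, and $a_t\le\gamma/m$ for all $t<t'$.*

*Proof.* Under (a), put $m_j=2^{j+1}m$. Group the rounds that sample $Q$ by the index $j\ge0$ with $\max\{m,\max_Q\sigma_t\}\in[m_j/2,m_j)$. A nonempty group has $m_j\le12$. Apply Lemma 2 from its first round, with $m_j$, $\theta=1/12$ and $\eta=1$. The group has at most $C/m_j^2$ rounds, and these bounds sum to $C_2/m^2$. By (6), condition (b) implies (a). ∎

For the rest of the paper, fix

$$
C_0=(C_1+C_2/\rho)^{1/2},\qquad K=13\max\{1,C_0\}.
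$$

### 4.3. Two Explanations of the Same Actions

Let $a_t=a$ be constant. We say that $g$ *$\varepsilon$-explains* round $t$ if

$$
g(x_{t+1})+a\sigma_t(x_{t+1})\ge\max_D(g+a\sigma_t)-\varepsilon.
$$

This is a convex constraint on $g$, and it involves only the actions.

**Proposition 1.** *There are constants $R\ge1$ and $C$ with the following property. Let $h=(Km)^{1/\nu}$ satisfy $Rh\le1$, and let $am^3\le\varepsilon\le am$. Put*

$$
t_0=\min\{t:M_t\le Km\},\qquad t_1=\min\{t:M_t\le m\}.
$$

*Suppose that $t_1$ is finite and that every round $t<t_1$ satisfies*

$$
\sigma_t(x_{t+1})\ge M_t/2.\tag{7}
$$

*If two $(Rh,\varepsilon)$-regular functions $g$ and $g'$ both $\varepsilon$-explain all rounds in $J=\{t_0,\dots,t_1-1\}$, then $\operatorname{osc}_D(g-g')\le C\varepsilon$.*

*Proof.* Write $w=g-g'$, and let $Q$ be any cube of side $h$.

*Step 1: $Q$ receives many samples during $J$.* Lemma 3(a) gives $N_Q(t_0)\le C_2/(Km)^2$. Lemma 1(a) gives $m^{-2}\le C_1/(Km)^2+N_Q(t_1)/\rho$. Therefore

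$$
N_Q(t_1)-N_Q(t_0)\ge\frac\rho{m^2}\Big(1-\frac{C_0^2}{K^2}\Big)\ge\frac\rho{2m^2}.
$$

*Step 2: Windows.* The levels $\lambda_t=\max_D(g+a\sigma_t)$ and $\lambda'_t=\max_D(g'+a\sigma_t)$ are nonincreasing. Each falls by at most $aKm$ during $J$. Split $J$ into consecutive windows, opening a new one whenever $\lambda_t+\lambda_t'$ has fallen by more than $\varepsilon$ since the current one opened. The number $N$ of windows satisfies

$$
N\le1+2aKm/\varepsilon\le3aKm/\varepsilon.
$$

Let window $j$ open at round $\tau$, let $t$ belong to it, and put $x=x_{t+1}$. Then

$$
\lambda_\tau-2\varepsilon\le g(x)+a\sigma_t(x)\le g(x)+a\sigma_\tau(x)\le\lambda_\tau,
$$

and likewise for $g'$. With $e_j=\lambda_\tau-\lambda'_\tau$, we obtain

$$
|w(x)-e_j|\le2\varepsilon,\qquad\sigma_\tau(x)-\sigma_t(x)\le2\varepsilon/a.\tag{8}
$$

*Step 3: $Q$ is sampled in a constant fraction of the windows.* By (7) and (8), Lemma 2 applies in each window, with $Km$ in place of $m$, $\theta=1/(2K)$ and $\eta=2\varepsilon/(aKm)$. One window thus contains at most

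$$
C\big(1+\varepsilon/(am^3)\big)\le2C\varepsilon/(am^3)
$$

samples from $Q$. By Step 1, at least $c\,am/\varepsilon\ge c_*N$ windows sample $Q$. The constant $c_*\in(0,1]$ does not depend on $R$.

*Step 4: The range of $w$ is short.* Take $R=4C_{\mathcal P}/c_*$. Each $x\in D$ lies in a cube $Q$ of side $h$, which lies in a cube of side $Rh$. Apply (5) to the $(Rh,2\varepsilon)$-regular function $w$. Together with (8), this shows that every window $j$ that samples $Q$ satisfies

$$
|w(x)-e_j|\le b:=7\varepsilon+\frac{c_*}4\operatorname{osc}_Dw.
$$

Thus every point of $w(D)$ belongs to at least $c_*N$ of the $N$ intervals $[e_j-b,e_j+b]$. Since $D$ is connected, $w(D)$ is an interval of length $\operatorname{osc}_Dw$. Integrating over it gives $c_*N\operatorname{osc}_Dw\le2bN$. Rearranging yields $\operatorname{osc}_Dw\le28\varepsilon/c_*$. ∎

## 5. Error Analysis

### 5.1. Accuracy of the Demonstrator

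To apply Proposition 1, we must show that $f$ explains the actions. We begin with the Bayesian model. Let $\mathcal F_t$ be generated by the first $t$ actions and rewards.

**Lemma 4.** *Under Assumption 1, fix a bounded stopping time $\tau$ and $\ell\in(0,1]$. Each of the following holds with probability at least $1-\delta/4$.*

*(a) $\sup_{t\ge\tau}\|\mu_t-f\|_\infty\le CM_\tau\sqrt{\log(e/M_\tau)}$.*

*(b) $f$ is $(\ell,C\ell^\nu\sqrt{\log(e/\ell)})$-regular.*

*(c) $\mathcal E_T$ holds, provided $\beta_t\ge c_0\log(t+2)$ for $t<T$ and $c_0$ is sufficiently large.*

*Proof.* Let $X$ be a centered Gaussian process on a subset of a unit cube of fixed dimension. Suppose its standard deviations are at most $v$ and its $L^2$ increments are at most $L|x-x'|^{\nu'}$, where $\nu'=\min\{\nu,1\}/2$. Dudley's entropy bound gives

$$
\mathbb E\sup|X|\le Cv\sqrt{\log(e+L/v)}.
$$

By the Borell–TIS inequality, $\sup|X|$ exceeds its mean by $vy$ with probability at most $e^{-y^2/2}$. See Adler and Taylor (2007) for both results. The prior satisfies the increment bound with constant $L$, and conditioning only decreases increments.

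(a) Given $\mathcal F_\tau$, the process $f-\mu_\tau$ is centered Gaussian with covariance $k_\tau$. Hence $Z=\|f-\mu_\tau\|_\infty$ satisfies $\mathbb E[Z\mid\mathcal F_\tau]\le CM_\tau\sqrt{\log(e/M_\tau)}$. For $t\ge\tau$, Jensen's inequality gives $\|\mu_t-f\|_\infty\le Z+\mathbb E[Z\mid\mathcal F_t]$. Apply Markov's inequality to the first term and Doob's maximal inequality to the second, conditionally on $\mathcal F_\tau$.

(b) Index $(f-I_Qf)(x)$ by the corner of $Q$ and the relative position of $x$ in $Q$. By Lemma 1(b), we may take $v=C\ell^\nu$, and $L$ is constant. Apply the entropy bound and Markov's inequality.

(c) Taking $u=k(x,\cdot)$ in (4) gives $\sigma_t\ge(1+t/\rho)^{-1/2}$. Given $\mathcal F_t$, the process $(f-\mu_t)/\sigma_t$ therefore has $v=1$ and $L\le C\sqrt{1+t}$. Use $y^2=2\log(4(t+2)^2/\delta)$ and sum over $t$. ∎

For a fixed $f$, the usual confidence bound loses the square root of the information gain, which is polynomial in $1/M_t$. We remove this loss for designs satisfying (7). The proof combines confidence bounds on small cubes, as in Janz et al. (2020), with a commutator estimate in the manner of Jaffard (1990).

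We use the self-normalized inequality of Abbasi-Yadkori (2012); see also Whitehouse et al. (2023). Applied to the samples in a fixed set $S$, it says the following. With probability at least $1-\delta'$, for all $t$ and all $u\in\mathcal H$ vanishing outside $S$,

$$
\Big|\sum_{i\le t}\xi_iu(x_i)\Big|\le\sqrt\rho\,\|u\|_t\sqrt{\log\det(I+G_{S,t}/\rho)+2\log(1/\delta')}.\tag{9}
$$

Here $G_{S,t}$ is the kernel matrix of those $x_i$, $i\le t$, that lie in $S$.

**Lemma 5.** *Under Assumption 2, fix $m\in(0,1)$. With probability at least $1-\delta$,*

$$
\|\mu_t-f\|_\infty\le CM_t\sqrt{\log(e/m)}
$$

*for every $t$ such that $M_t>m$ and all earlier rounds satisfy (7).*

*Proof.* We allow complex-valued functions in Steps 1 and 2.

*Step 1: Localization.* For $h\in\{1/4,1/8,\dots\}$, let $Q_j$ be the grid cubes of side $h$. Let $\chi_j$ be smooth functions supported in the tripled cubes $3Q_j$, whose derivatives of each order $i\le\lceil s\rceil$ are $O(h^{-i})$. Then

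$$
\sum_j\|\chi_ju\|_t^2\le C\big(\|u\|_t^2+h^{-2s}\|u\|_{L^2}^2\big).\tag{10}
$$

For the data terms, this follows from bounded overlap. For the Sobolev terms, consider the squared norms with Fourier weights $(h^{-2}+|n|^2)^{s'}$. The Leibniz rule bounds the map $u\mapsto(\chi_ju)_j$ in these norms for $s'=0$ and $s'=\lceil s\rceil$, uniformly in $h$. Interpolation gives the case $s'=s$.

Choose $\chi_j=1$ on $Q_j$. By (4), $|u|\le M_t\|\chi_ju\|_t$ on $Q_j$. Hence

$$
h^{-2s}\|u\|_{L^2}^2\le CM_t^2h^{-2\nu}\big(\|u\|_t^2+h^{-2s}\|u\|_{L^2}^2\big).
$$

Let $h$ be the smallest permitted value with $CM_t^2h^{-2\nu}\le1/2$, or $h=1/4$ if there is none. In both cases $h^\nu\asymp M_t$ and

$$
\sum_{n\in\mathbb Z^d}(h^{-1}+|n|)^{2s}|\hat u(n)|^2\le C\|u\|_t^2.\tag{11}
$$

In particular, the right side of (10) is at most $C\|u\|_t^2$.

*Step 2: Decay of the posterior covariance.* Fix a point of the torus, and translate coordinates so that it is $0$. Put $\varphi=k_t(0,\cdot)$, so that $\|\varphi\|_t\le M_t$. Fix a coordinate $l$. Let $E$ denote multiplication by $e^{2\pi\sqrt{-1}\,x^{(l)}}$, and let $Z=Z_l=E-1$.

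Write $\langle u,v\rangle=(Wu,v)_{L^2}$, where $W$ is the Fourier multiplier with symbol proportional to $(\kappa^2+4\pi^2|n|^2)^s$. Let $W_i$ be the multiplier whose symbol is the $i$th forward difference of this symbol in coordinate $l$. Since $ZW_i-W_iZ=-EW_{i+1}$,

$$
Z^bW=\sum_{i=0}^b\binom bi(-E)^iW_iZ^{b-i}.
$$

For $b\ge1$ and any $v$, the function $\bar Z^bv$ vanishes at $0$. The reproducing property therefore gives

$$
0=\langle\varphi,\bar Z^bv\rangle_t=\langle Z^b\varphi,v\rangle_t+\sum_{i=1}^b\binom bi\big((-E)^iW_iZ^{b-i}\varphi,v\big)_{L^2}.
$$

For $i\le d<2s$, the symbol of $W_i$ is bounded by $C(1+|n|)^{2s-i}\le Ch^i(h^{-1}+|n|)^{2s}$. Take $v=Z^b\varphi$, and use (11) and the Cauchy–Schwarz inequality. For $b\le d$, this gives

$$
\|Z^b\varphi\|_t\le C\sum_{i=1}^bh^i\|Z^{b-i}\varphi\|_t.
$$

By induction, $\|Z_l^d\varphi\|_t\le Ch^dM_t$.

Now let $(\chi_j)$ be a real partition of unity of the kind in Step 1. Let $D_jh$ be the sup-norm distance from $Q_j$ to $0$. If $D_j\ge2$, some coordinate $l$ has $|Z_l|\ge cD_jh$ on $3Q_j$. The functions $(D_jh)^d\chi_j/Z_l^d$ then obey the derivative bounds required for (10). Apply (10) to each $Z_l^d\varphi$ with these functions, and to $\varphi$ for the remaining cubes. We obtain

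$$
\sum_j(1+D_j)^{2d}\|\chi_j\varphi\|_t^2\le CM_t^2.
$$

Since $\sum_j(1+D_j)^{-2d}\le C$, it follows that

$$
\sum_j\|\chi_j\varphi\|_t\le CM_t.\tag{12}
$$

*Step 3: The noise.* When $M_t>m$, the cubes $3Q_j$ belong to a deterministic family of $O(m^{-d/\nu})$ sets. Apply (9) to all of them with a union bound. Cover each $3Q_j$ by a bounded number of cubes of side at most $M_t^{1/\nu}$. Lemma 3(a) gives $N_{3Q_j}(t)\le C/M_t^2$. By Lemma 1(c), the last square root in (9) is then at most $C\sqrt{\log(e/m)}$.

The normal equations of ridge regression give

$$
\mu_t(0)-f(0)=\rho^{-1}\sum_j\sum_{i\le t}\xi_i(\chi_j\varphi)(x_i)-\langle f,\varphi\rangle.
$$

The last term is at most $BM_t$ in absolute value. The first is bounded by (9) and (12). The event used does not depend on the chosen point, so the bound is uniform. ∎

### 5.2. Choice of the Scale and Proof of Theorem 1

Write $a=\beta^{1/2}$. The hypotheses give $1/a\le r\le a^{-1/2}$. Set

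$$
m=Ar,\qquad\varepsilon=A'm\sqrt{\log(1/r)}.
$$

We choose $A$, then $A'\ge A^2$, and then $\beta_*$ sufficiently large. This ensures that $am^3\le\varepsilon\le am$, and that $Rh\le1$ in the notation of Proposition 1.

The observer computes $t_0$ and $t_1$. It selects an $(Rh,\varepsilon)$-regular function $g$ that $\varepsilon$-explains the rounds in $J$, and returns

$$
\widehat\Delta=\max_Dg-g.
$$

For measurability, it takes the first such function in a fixed countable dense subset of $C(D)$. If the construction fails, it returns zero.

We first verify (7) for all rounds with $M_t>m$. By (2), it suffices to show that $\|\mu_t\|_\infty\le aM_t/4$. Note that $aM_t>A$ in these rounds.

- Under Assumption 1, Lemma 4(a) with $\tau=0$ gives $\sup_t\|\mu_t\|_\infty\le C$. It suffices to take $A\ge4C$.
- Under Assumption 2, we use induction on $t$. Lemma 5 gives $\|\mu_t\|_\infty\le B+CM_t\sqrt{\log(ea)}$. This is at most $aM_t/4$ when $A\ge8B$ and $\beta_*$ is large.

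By Lemma 3(a) and a covering of $D$, at most $Cm^{-2-d/\nu}\le CA^{-2}T<T$ rounds have $M_t>m$. Thus $t_1<T$.

Next, take $A'$ large. Lemma 4(a) with $\tau=\min\{t_0,T\}$, or Lemma 5, gives $\|\mu_t-f\|_\infty\le\varepsilon/4$ for $t\in J$. Hence $f$ explains these rounds with tolerance $\varepsilon/2$. Lemma 4(b), or Lemma 1(b), shows that $f$ is $(Rh,\varepsilon/2)$-regular. All the events used hold together with probability at least $1-\delta$.

Every function sufficiently close to $f$ is therefore admissible, so $g$ exists. Proposition 1 gives

$$
\|\widehat\Delta-\Delta\|_\infty\le\operatorname{osc}_D(g-f)\le C\varepsilon.\qquad∎
$$

### 5.3. Growing Exploration and Proof of Theorem 2

Write $a=a_T$, so that $r=1/a$ for large $T$. In this subsection, let $t_0$ be the last time with $a_t\le a/K$. Then $t_0\ge cT$ if $\alpha>0$, and $t_0\ge T^c$ if $\alpha=0$. Put

$$
v_0=a^{-2},\qquad\zeta=\tfrac12\big(1-\alpha(2\nu+d)/\nu\big)>0.
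$$

For large $T$, the form of the schedule gives $a_t\ge a/(2K)$ for $t\ge t_0/4$, and

$$
n(v_0)\le t_0^{1-\zeta},\qquad a_t-a_{t'}\le2a(t-t')/t_0\quad\text{for }t_0/2\le t'\le t\le T.\tag{13}
$$

*Step 1: Accuracy.* By Lemma 4(c), and Lemma 4(a) with $\tau=0$, we may assume that $\mathcal E_T$ holds and that $\|f\|_\infty\le B_0$ for a constant $B_0$. By Lemma 1(d) and (13), some round $t\in[t_0/4,t_0/2]$ has $\sigma_t(x_{t+1})\le v_0$. For this round, (6) gives $\Lambda_t\le3/(2a)$ and then $M_t\le C/a$.

Here take $R=4C_{\mathcal P}$. Divide $D$ into grid cubes whose side $h$ lies between $R(KB_0/a)^{1/\nu}$ and twice that value. Let $\varepsilon=A'r\sqrt{\log(1/r)}$ with $A'$ large. Apply Lemma 4(a) with $\tau=\lfloor t_0/2\rfloor$, and Lemma 4(b). With total probability at least $1-\delta$, the function $f$ is also $(Rh,\varepsilon/2)$-regular, and $\|\mu_t-f\|_\infty\le\varepsilon$ for all $t\ge t_0/2$.

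*Step 2: The level is nearly $\max f$.* Put $v_j=v_0t_0^{j\zeta}$. We prove by induction on $j$ that

$$
\Lambda_t\le(4j+2)\varepsilon\quad\text{whenever}\quad t_0/2+jt_0^{1-\zeta}\le t<T\ \text{ and }\ \sigma_t(x_{t+1})\le v_j.
$$

For $j=0$, we have $\Lambda_t\le\varepsilon+av_0\le2\varepsilon$.

Suppose $v_j<1$, and let $t$ meet the conditions for $j+1$. By Lemma 1(d), some round $t'\in[t-n(v_j),t]$ meets the conditions for $j$. Since $vn(v)$ is decreasing, $n(v_j)v_{j+1}\le n(v_0)v_0t_0^\zeta\le t_0v_0$. With $x=x_{t+1}$, (13) gives

$$
\Lambda_t-\Lambda_{t'}\le U_t(x)-U_{t'}(x)\le2\varepsilon+(a_t-a_{t'})\sigma_t(x)\le2\varepsilon+2av_0\le4\varepsilon.
$$

This completes the induction.

Since $v_0\ge1/t_0$, we reach $v_j\ge1$ within $\lceil1/\zeta\rceil$ steps. Hence there is a constant $C_3\ge5$ with $0\le\Lambda_t\le C_3\varepsilon$ for all $t_0\le t<T$. For these rounds,

$$
|\Delta(x_{t+1})-a_t\sigma_t(x_{t+1})|\le(C_3+1)\varepsilon.\tag{14}
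$$

*Step 3: Unvisited cubes have small gaps.* Let $Q$ be a grid cube that is not sampled in rounds $t_0,\dots,T-1$. Write $\max_Q\Delta=2\gamma$, and suppose that $\gamma\ge C_3\varepsilon$. By (5), we have $\gamma\le\Delta\le2\gamma$ on a subcube of side $h/R$ containing the maximizer of $\Delta$ in $Q$.

Put $m=K\gamma/a$. Since $\gamma\le B_0$, this subcube contains a cube $Q'$ of side $m^{1/\nu}$. Let $z$ be its center. Lemma 3(b) gives $N_{Q'}(T)=N_{Q'}(t_0)\le C_2/m^2$. Lemma 1(a) then yields

$$
\sigma_{T-1}(z)\ge m/C_0\ge13\gamma/a.
$$

On the other hand, (6) and $a_{T-1}\ge a/2$ give $\sigma_{T-1}(z)\le12\gamma/a$. This contradiction shows that $\Delta\le2C_3\varepsilon$ on $Q$.

*Step 4: The estimator.* Choose $\widehat\Delta$, measurably as before, to be an $(Rh,\varepsilon)$-regular function such that

- $|\widehat\Delta(x_{t+1})-a_t\sigma_t(x_{t+1})|\le3C_3\varepsilon$ for $t_0\le t<T$;
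- $|\widehat\Delta|\le3C_3\varepsilon$ on each grid cube not sampled in these rounds.

By (14) and Step 3, $\Delta$ satisfies these constraints with room to spare. The difference $w=\widehat\Delta-\Delta$ has $|w|\le6C_3\varepsilon$ at some point of every grid cube. Thus (5) gives

$$
\|w\|_\infty\le(6C_3+5)\varepsilon+\|w\|_\infty/2,
$$

which proves (3). ∎

### 5.4. Proof of Theorem 3

Suppose that $\mathcal E_T$ holds and that $\gamma\le\Delta\le2\gamma$ on a cube $Q_0$ of side $\ell_0$, for constants $\gamma,\ell_0\in(0,1]$. Cover $Q_0$ by subcubes and apply Lemma 3(b) with $m=\gamma/a_T$. This gives

$$
N_{Q_0}(T)\le\min\{C\beta_T^{1+d/(2\nu)},T\}\le Cr^{-2-d/\nu}.
$$

Divide $D$ into grid cubes with side of order $r^{1/\nu}$. At least $cr^{-d/\nu}$ of them lie in $Q_0$. Call a grid cube *light* if it contains at most $C_4/r^2$ samples. For large $C_4$, at least $8/9$ of the grid cubes in $Q_0$ are light.

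(a) Almost surely, $f$ is continuous and nonconstant. We can therefore fix $\gamma$ and $\ell_0$ so that such a cube $Q_0$ exists with probability at least $1-\delta/4$. By Lemma 4(c), with probability at least $1-\delta/2$ there are $n\ge cr^{-d/\nu}$ light cubes in $D$. This last event and their centers $z_1,\dots,z_n$ are determined by $\mathcal F_T$.

The bump of the $j$th light cube vanishes at the other centers, and its $\|\cdot\|_T$-norm is at most $C/r$. By (4), conditionally on $\mathcal F_T$ and $f(z_1),\dots,f(z_{j-1})$, the variable $f(z_j)$ is Gaussian with standard deviation at least $c_1r$.

Put $b=c_1r\sqrt{\log n}$. If $\|\widehat\Delta-\Delta\|_\infty\le b/2$, then each $f(z_j)$ with $j\ge2$ is within $b$ of $f(z_1)+\widehat\Delta(z_1)-\widehat\Delta(z_j)$. By successive conditioning, this has conditional probability at most

$$
\mathbb P\big(|N(0,1)|\le\sqrt{\log n}\big)^{n-1}\le(1-n^{-2/3})^{n-1}\le\delta/2
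$$

for small $r$. Since $\log n\ge c\log(1/r)$, part (a) follows.

(b) Fix $Q_0$ for $f_0$. By averaging, some deterministic grid cube $Q\subset Q_0$ is light with probability at least $\frac34\cdot\frac89=\frac23$ under $f_0$. Let $f_1=f_0-c_2r\psi_Q$. For small $c_2$, Lemma 1(a) gives $\|f_1\|\le B$. The two functions have the same maximum, so their gap functions $\Delta_0$ and $\Delta_1$ differ by $c_2r$ at the center of $Q$.

Stop the experiment just before $Q$ would cease to be light. The two laws of the stopped experiment have Kullback–Leibler divergence at most $C_4c_2^2/2$. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/6$.

Consider the event that $Q$ is light and $\|\widehat\Delta-\Delta_0\|_\infty<c_2r/2$. It is determined by the stopped experiment. Suppose that under $f_0$ the error reaches $c_2r/2$ with probability less than $1/4$. The event then has probability at least $5/12$ under $f_0$, and hence at least $1/4$ under $f_1$. On this event, $\|\widehat\Delta-\Delta_1\|_\infty>c_2r/2$. ∎

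## 6. Conclusion

A single sequence of GP-UCB actions determines the gaps of a Matérn objective over the whole domain. In the Bayesian model, with valid confidence bounds, it does so at the best rate available to an observer who also holds the rewards. For a constant exploration coefficient, the reason is that optimism makes the algorithm return to every small region in a constant fraction of short time windows. These visits tie the unknown levels together.

Some cases remain open. Our frequentist bounds differ by a factor $\sqrt{\log(1/r)}$, and the upper bound uses periodicity, although only in Lemma 5. For growing coefficients, we have treated only the Bayesian model with $\alpha<\nu/(2\nu+d)$. Analytic kernels have no compactly supported bumps and would need a different argument.

## References

Abbasi-Yadkori Y (2012) *Online Learning for Linearly Parametrized Control Problems*. PhD thesis, University of Alberta.

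Adler RJ, Taylor JE (2007) *Random Fields and Geometry*. Springer.

Chan L, Hadfield-Menell D, Srinivasa S, Dragan A (2019) The assistive multi-armed bandit. *HRI*. arXiv:1901.08654.

Chowdhury SR, Gopalan A (2017) On kernelized multi-armed bandits. *ICML*.

Guha E, James J, Acharya K, Muthukumar V, Pananjady A (2024) One shot inverse reinforcement learning for stochastic linear bandits. *UAI*.

Guo W, Agrawal KK, Grover A, Muthukumar V, Pananjady A (2022) Learning from an exploring demonstrator: Optimal reward estimation for bandits. *AISTATS*. arXiv:2106.14866.

Hüyük A, Jarrett D, van der Schaar M (2022) Inverse contextual bandits: Learning how behavior evolves over time. *ICML*. arXiv:2107.06317.

Jaffard S (1990) Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire* 7(5):461–476.

Janz D, Burt DR, González J (2020) Bandit optimisation of functions in the Matérn kernel RKHS. *AISTATS*.

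Ng AY, Russell S (2000) Algorithms for inverse reinforcement learning. *ICML*.

Petriconi M, Menet N, Vernade C (2026) Learning from a bandit learner. arXiv:2610.26103.

Srinivas N, Krause A, Kakade S, Seeger M (2010) Gaussian process optimization in the bandit setting: No regret and experimental design. *ICML*.

Vakili S, Khezeli K, Picheny V (2021) On information gain and regret bounds in Gaussian process bandits. *AISTATS*.

Wang W, Zhang X (2023) On the suboptimality of GP-UCB under polynomial effective optimism. arXiv preprint.

Whitehouse J, Wu ZS, Ramdas A (2023) On the sublinear regret of GP-UCB. *NeurIPS*.
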